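# Symmetry Breaking Sets the Speed of Universal Dynamics under Global Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ising chain driven by uniform fields becomes universal once a further control breaks its reflection symmetry. This criterion, due to Hu et al., carries no time scale. Here we determine the rate. Take three fixed uniform pulses and an arbitrary fourth pulse. We prove that the spectral gap of the resulting random walk on the $N$-qubit unitary group equals the reflection asymmetry of the fourth pulse, up to absolute constants. This holds for every $N\ge6$ and for all moments at once. For a fixed asymmetry, global pulses therefore form unitary $k$-designs in $O(Nk)$ steps and approximate every unitary in $O(4^N\log(1/\varepsilon))$ steps, and both counts are optimal. We then treat a dual-species Rydberg chain with always-on van der Waals interactions and bounded random drives. It forms $k$-designs in time $(Nk)^{1+o(1)}$, with a matching lower bound. In particular, its averaged collision probability converges in time $N^{1+o(1)}$, and not in the logarithmic time suggested by simulations of small systems.

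## I. Introduction

In an analog quantum simulator, a few waveforms drive all the atoms at once. Hu et al. [1] showed that this restriction need not reduce the set of reachable unitaries. An open Ising chain with uniform $X$ and $Z$ fields is universal exactly when an additional control breaks its reflection symmetry. (The extension that they conjectured for arbitrary graphs fails [2].) Their criterion is Lie-algebraic and gives no bound on time. They left open how efficiently such a chain can compile unitaries, and whether random global pulses produce designs. They also reported numerical evidence that a randomly driven Rydberg chain anti-concentrates in time $\log N$.

Random controls are known to randomize any controllable system eventually [3,4], and random global pulses on Rydberg arrays have been studied numerically [1,5]. Bounding the time needed on specific hardware is left open in Ref. [4]. Much more is known when gates can vary independently in space [6–8]. In particular, Baer and Haah proved that brickwork random circuits have a constant spectral gap in every representation [9].

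The closest work to ours is by Anshu et al. [10], with related results by Liu and Helsen [11]. Starting from Kassabov's expanders [12], Anshu et al. designed 25 depth-one circuits with a constant gap. These use patterned layers with a three-site unit cell and gates on selected qubits, which uniform fields do not supply. One could synthesize local gates with the known global-control compilers [13–15]. Their overhead grows with $N$, however, so a comparison argument along these lines loses powers of $N$.

In this work we show that no such loss is necessary. For the controls of Ref. [1], the reflection operator is, up to a constant factor, the slowest mode at any order:

$$
\boxed{\ \text{spectral gap over all moments}\ \asymp\ \text{reflection asymmetry of one pulse}\ }
$$

The symmetry-breaking pulse may be any unitary, local or not. This relation gives optimal pulse counts for randomness generation and for worst-case compilation.

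We then carry the result over to the analog model simulated in Ref. [1]. That model has no exact gates: its interactions have long-range tails and cannot be switched off, and its amplitudes are bounded and random. We determine its design time up to a subpolynomial factor. To our knowledge, no polynomial bound was known for this model.

## II. Scrambling and compilation under global controls

### A. The spectral gap of a globally controlled chain

Consider an open chain of $N\geq6$ qubits, with Hilbert space $\mathcal H$ of dimension $d=2^N$. The uniform controls are

$$
H_X=\sum_jX_j,\qquad H_Z=\sum_jZ_j,\qquad H_{ZZ}=\sum_{j<N}Z_jZ_{j+1}.
$$

We use one pulse of each,

$$
U_X=e^{-i\pi H_X/16},\qquad U_Z=e^{-i\pi H_Z/16},\qquad U_{ZZ}=e^{-i\pi H_{ZZ}/16},
$$

together with an arbitrary unitary $B$, such as $e^{-itH_{\rm break}}$.

Let $R$ be the reflection of the chain, and write $\operatorname{tr}=d^{-1}\operatorname{Tr}$. Put $r=\operatorname{tr}R=2^{-\lfloor N/2\rfloor}$ and $R^\circ=(R-r)/\sqrt{1-r^2}$. The *reflection asymmetry* of $B$ is

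$$
\alpha(B)=1-\big[\operatorname{tr}(R^\circ BR^\circ B^\dagger)\big]^2 .
$$

It lies in $[0,1]$. Since $R^\circ$ and $-R^\circ$ have different spectra, it vanishes exactly when $B$ commutes with $R$.

Unless another group is named, a *representation* is a continuous finite-dimensional unitary representation $\rho$ of $\mathrm U(d)$ on which global phases act trivially. The $k$-th moment corresponds to $\rho_k(U)=U^{\otimes k}\otimes\bar U^{\otimes k}$. For a distribution $\mu$ of unitaries, define

$$
\operatorname{gap}(\mu)=1-\sup_\rho\big\|\mathbb E_\mu\,\rho(U)-\mathbb E_{\rm Haar}\,\rho(U)\big\| .
$$

Let $\mu_B$ be uniform on the nine pulses $I,U_X^{\pm1},U_Z^{\pm1},U_{ZZ}^{\pm1},B^{\pm1}$.

**Theorem 1 (Quantitative universality on a qubit chain).** *There are absolute constants $c,C>0$ such that the following holds for every $N\ge6$ and every unitary $B$ that does not commute with $R$.*

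*(a) For every representation $\rho$ and every vector $v$,*

$$
\sup_{U\in\mathrm U(d)}\|\rho(U)v-v\|\le\frac{C}{\sqrt{\alpha(B)}}\ \max_{g\in\{U_X,U_Z,U_{ZZ},B\}}\|\rho(g)v-v\| .
$$

*(b) The gap satisfies $c\,\alpha(B)\le\operatorname{gap}(\mu_B)\le\alpha(B)/4$.*

For example, let $B=\exp(-\frac{i\pi}{16}\sum_{j\in S}X_j)$, where $S$ differs from its mirror image $\bar S$. Then $\operatorname{tr}(RBRB^\dagger)=\cos^{|S\triangle\bar S|}(\pi/16)$, and so

$$
\alpha(B)\ge1-\cos^4(\pi/16)>0.07. \tag{1}
$$

Thus a field on half of the chain gives a gap independent of $N$. So does a field on one end qubit, or on one species of an alternating chain of even length.

Recall that an ensemble is an *$\varepsilon$-approximate $k$-design* if its $k$-fold twirling channel $\Phi$ satisfies $(1-\varepsilon)\Phi_{\rm Haar}\preceq\Phi\preceq(1+\varepsilon)\Phi_{\rm Haar}$ in the completely positive order. Applied to any input state, such an ensemble gives a state design with the same relative error.

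**Corollary 1 (Optimal pulse counts).** *Let $0<\varepsilon\le1/2$.*

*(a) A product of $T\ge C\alpha(B)^{-1}(Nk+\log(1/\varepsilon))$ independent pulses from $\mu_B$ is an $\varepsilon$-approximate $k$-design. For $k\le2^{N/2}$, at least $cNk$ pulses are necessary.*

*(b) Up to a phase, every unitary is within operator-norm distance $\varepsilon$ of a product of at most $C\alpha(B)^{-1}4^N\log(1/\varepsilon)$ of the nine pulses. For $\varepsilon$ below an absolute constant, some unitaries need $c\,4^N\log(1/\varepsilon)$ pulses.*

The lower bound in (b) holds for any nine unitaries, however nonlocal. When $\alpha(B)$ is bounded below, the global pulses are therefore as efficient as the best instruction set of the same size, up to a constant factor.

### B. Designs and anti-concentration in a globally driven Rydberg chain

Now let $N\geq6$ be even, with species $\mathrm o$ on the odd sites and species $\mathrm e$ on the even sites. With $\hat n_j=(1-Z_j)/2$, the Hamiltonian is

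$$
H(u)=\sum_{i<j}\frac{V}{|i-j|^6}\,\hat n_i\hat n_j+\sum_{s\in\{\mathrm o,\mathrm e\}}\ \sum_{j\in s}\Big(\frac{\Omega_s}{2}X_j-\Delta_s\hat n_j\Big). \tag{2}
$$

A pulse is $U(u)=e^{-i\tau H(u)}$. Its parameters $u=(\Omega_{\rm o},\Omega_{\rm e},\Delta_{\rm o},\Delta_{\rm e})$ are uniform in $[0,\Omega_{\max}]^2\times[-\Delta_{\max},\Delta_{\max}]^2$, independently for each pulse. We fix positive $V,\tau,\Omega_{\max},\Delta_{\max}$ with $\tau V\le1$. This includes the protocol of Ref. [1], where $\tau V\approx0.55$. Constants in this subsection may depend on these four numbers.

**Theorem 2 (Design time of the Rydberg chain).** *For every $\theta>0$ there is $C_\theta$ such that, for all even $N\ge6$, all $k\geq1$ and all $0<\varepsilon\le1/2$, a product of*

$$
T\ge C_\theta\,(Nk)^{\theta}\,\big(Nk+\log(1/\varepsilon)\big)
$$

*random pulses is an $\varepsilon$-approximate $k$-design. For $k\le2^{N/2}$, at least $cNk/\log(Nk)$ pulses are necessary.*

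Ref. [1] measures anti-concentration by the averaged collision probability $\mathcal Z=\mathbb E\sum_z|\langle z|U|0^N\rangle|^4$. Its characteristic time $T^*$ is the time at which $\mathcal Z$ comes within $5\%$ of $\mathcal Z_{\rm Haar}=2/(d+1)$.

**Corollary 2 (Anti-concentration time).** *For every $\theta>0$,*

$$
cN/\log N\le T^*\le C_\theta N^{1+\theta}.
$$

*After $O(\log N)$ pulses, $\mathcal Z/\mathcal Z_{\rm Haar}\ge2^{N-O(\log^2N)}$.*

The scaling $T^*\propto\log N$ therefore cannot persist at large $N$, although it is correct for spatially random circuits [16]. Under global control, a single weak pulse leaves every atom almost unmoved, and the probability of such a pulse is not exponentially small in $N$. Long runs of weak pulses are rare enough to be missed by a sample of a thousand sequences, so the corollary is consistent with the data of Ref. [1].

## III. Discussion and Outlook

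Hu et al. identified reflection symmetry as the only obstruction to universality on the chain. Theorem 1 shows that approximate reflection symmetry is also the only obstruction to a constant gap. Theorem 2 shows that a physical Hamiltonian with only temporal randomness generates designs at nearly the rate allowed by the information in its pulses.

Our constants are far too large to predict laboratory times, and Corollary 1(b) proves that short pulse sequences exist without giving an efficient way to find them. Three questions remain open. The first is whether a *typical* pulse sequence anti-concentrates in logarithmic time, even though the average does not. The second is whether the Rydberg chain has a gap independent of $N$. The third is whether Theorem 1 extends to higher-dimensional lattices.

## IV. Methods

### A. Proof ideas for the main theorem

Fix a vector $v$ in a representation, and call $\|\rho(g)v-v\|$ the *cost* of $g$. Comparing such costs is the method of Kazhdan constants, used for quantum circuits in Refs. [8,10,11]. A unitary can have small cost even when every pulse sequence that implements it is long.

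We first show that all mirrored Pauli strings have cost comparable to that of the uniform pulses. This adapts the classical argument for relative property (T) [12,17,18]. Spin echoes then convert uniform pulses into arbitrarily patterned layers, at constant cost. With the Baer–Haah theorem, this gives every unitary on half of the chain, accompanied by its mirror image.

Next we use one mirrored pair of qubits to mark left from right, which gives access to large subspaces of both parity sectors. A merging lemma joins two controlled subspaces at a cost set by how strongly a given unitary mixes them. It is a quantitative counterpart of the irreducibility step in Ref. [1]. We use it first to fill each parity sector, and then to join the two sectors through $B$.

### B. Proof ideas for the Rydberg chain

A slowly relaxing vector is almost invariant under most pulses. Group-valued finite differences, as in the theory of polynomial sequences [19], extend this from most pulses to all weak pulses. A frequency filter made of weak pulses removes the interaction tails, and a Suzuki-type recursion [20] makes the filter accurate to any fixed order. Locality keeps the error linear in $N$ at each order. The four pulses of Theorem 1 then have cost only $(Nk)^{o(1)}$ times that of a random pulse.

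# Supplementary Material

## Appendix A: Notation and Preliminaries

Put $n=\lfloor N/2\rfloor$ and $\bar j=N+1-j$. For odd $N$, the central site is denoted by $*$. If $g$ acts on sites $1,\dots,n$, its *mirrored* version is $\tilde g=g\,(RgR)$. For example, $\tilde X_j=X_jX_{\bar j}$. The $\pm1$ eigenspaces of $R$ are $\mathcal H_\pm$. For a subspace $\mathcal K\subseteq\mathcal H$, the group $\mathrm{SU}(\mathcal K)$ acts as the identity on $\mathcal K^\perp$. In Appendices A–C, the constants $c,C>0$ are absolute and may change from line to line.

**Definition (Cost).** Given a representation $\rho$ and a vector $v$, let $\delta(g)=\|\rho(g)v-v\|$. For a set $S$, let $\delta(S)=\sup_{g\in S}\delta(g)$.

The cost ignores global phases, and

$$
\delta(gh)\le\delta(g)+\delta(h),\qquad\delta(g^{-1})=\delta(g).
$$

If $v$ is orthogonal to all invariant vectors, then $\mathbb E_{\rm Haar}\,\rho(U)v=0$, so

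$$
\delta(\mathrm U(d))\ge\|v\|. \tag{A1}
$$

**Lemma 1 (Averaging).** *Let $\varphi:G\to\mathrm U(d)$ be a continuous homomorphism from a compact group. Let $\nu$ be a probability measure on $G$ with $\|\mathbb E_\nu\rho'\|\le1-\gamma$ for every nontrivial irreducible representation $\rho'$ of $G$. Then*

$$
\delta(\varphi(G))\le\sqrt{2/\gamma}\;\delta(\varphi(\operatorname{supp}\nu)).
$$

*Proof.* Let $w$ be the component of $v$ orthogonal to the $G$-invariant vectors. Then $\delta(\varphi(G))\le2\|w\|$, while

$$
\mathbb E_\nu\,\delta(\varphi(g))^2=2\|w\|^2-2\operatorname{Re}\langle w,\mathbb E_\nu\rho(\varphi(g))w\rangle\ge2\gamma\|w\|^2 .\qquad\square
$$

We use the following known results.

**Fact 1** (Bourgain and Gamburd [21]). *There is $\gamma_0>0$ such that the uniform measure on $\{I,e^{\pm i\pi X/8},e^{\pm i\pi Z/8}\}$ has $\|\mathbb E\rho'\|\le1-\gamma_0$ in every nontrivial irreducible representation $\rho'$ of $\mathrm{SU}(2)$.* Their theorem applies because these gates have algebraic entries and generate a dense subgroup.

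**Fact 2** (Baer and Haah [9, Theorem 1.3]). *Let $m\ge3$, and take a representation of $\mathrm{SU}(2^m)$ that is trivial on the center. Let $P_1$ and $P_2$ be its averages over layers of independent Haar $\mathrm{SU}(4)$ gates on the odd and on the even bonds of an open chain. Let $P$ be its Haar average. Then $\|P_2P_1-P\|\le1-2^{-53}$.*

**Fact 3** [22,23]. *Every element of $\mathrm{SU}(m)$ is a commutator $[g,h]=ghg^{-1}h^{-1}$. Every element of $\mathrm{SU}(4)$ is a product of at most 15 rotations $e^{itP}$ about Pauli strings $P$. Up to a phase, it is also a product of three CNOT gates and four single-qubit layers.*

**Fact 4** ([6]; see [9, Lemma 1.4]). *If $\|\mathbb E_\mu\rho_k-\mathbb E_{\rm Haar}\rho_k\|\le\varepsilon d^{-2k}$, then $\mu$ is an $\varepsilon$-approximate $k$-design.*

**Lemma 2 (Layers suffice).** *Let $m\ge3$, and let $\varphi:\mathrm{SU}(2^m)\to\mathrm U(d)$ be a continuous homomorphism. Let $\mathcal L$ be the set of odd and even layers of $\mathrm{SU}(4)$ gates. Then $\delta(\varphi(\mathrm{SU}(2^m)))\le C\,\delta(\varphi(\mathcal L))$.*

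*Proof.* By Lemma 1, it suffices to bound $\lambda=\|P_2P_1\|$ away from 1 in every nontrivial irreducible representation $\rho'$, including those in which the center acts. Let $D=\dim\rho'\ge2$, and assume $\lambda>0$. Choose unit vectors $w_i=P_iw_i$ with $\langle w_2,w_1\rangle=\lambda$.

The center acts trivially on $\rho'\otimes\bar\rho'$. The vectors $w_i\otimes\bar w_i$ are invariant under the respective layers, and both have component $D^{-1/2}$ along the unique invariant direction. Applying Fact 2 to their remaining components gives

$$
\lambda^2-1/D\le(1-2^{-53})(1-1/D).
$$

Hence $\lambda^2\le1-2^{-54}$. $\square$

## Appendix B: Quantitative universality of the qubit chain

Fix $\rho$ and $v$, and put $\delta_0=\max\{\delta(U_X),\delta(U_Z),\delta(U_{ZZ})\}$. Call a family of unitaries *cheap* if its cost is at most $C\delta_0$. Products of a bounded number of cheap unitaries and their inverses are cheap.

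**Proof sketch of Theorem 1.** There are six steps.

- **Step 1.** Mirrored Pauli strings are cheap.
- **Step 2.** All mirrored unitaries are cheap.
- **Step 3.** All unitaries on $N-2$ qubits are cheap, when oriented by the remaining two.
- **Step 4.** Two controlled subspaces can be merged.
- **Step 5.** The groups $\mathrm{SU}(\mathcal H_\pm)$ are cheap.
- **Step 6.** The pulse $B$ merges the two parity sectors.

### Step 1: Mirrored Pauli strings

**Lemma 3.** *The group generated by $\tilde X_j,\tilde Z_j$ for $1\le j\le n$ is cheap.*

*Proof.* Uniform single-qubit Clifford layers are words of bounded length in $U_X^4$ and $U_Z^4$, so they are cheap. So are $\mathsf C=U_{ZZ}^4$ and $U_{ZZ}^8\propto\tilde Z_1$.

The operators $x_j=\rho(\tilde X_j)$ and $z_j=\rho(\tilde Z_j)$ are commuting Hermitian involutions. On a joint eigenspace where they are not all $+1$, call the least $j$ with $(x_j,z_j)\ne(+,+)$ the *leading site*. Let $E_1,E_2,E_3$ project onto the eigenspaces whose leading site has signs $(-,+)$, $(+,-)$, $(-,-)$, respectively. Uniform Clifford layers permute these three projections transitively. Therefore

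$$
\big|\,\|E_av\|-\|E_1v\|\,\big|\le C\delta_0,\qquad a=2,3. \tag{B1}
$$

Write $E_2+E_3=F+(1-z_1)/2$. Here $F$ projects onto the eigenspaces with a leading site $j\ge2$ and $z_j=-1$.

Conjugation by $\rho(\mathsf C)$ fixes each $z_i$. For $i<n$ it sends $x_i$ to $z_{i-1}x_iz_{i+1}$, with the convention $z_0=z_1$. Thus each joint eigenspace in the range of $\rho(\mathsf C)F\rho(\mathsf C)^{-1}$ has some $j\ge2$ with

$$
z_j=-1,\qquad z_i=1\ \text{ and }\ z_{i-1}x_iz_{i+1}=1\quad\text{for all }i<j .
$$

These conditions force $x_{j-1}=-1$ and $x_i=1$ for $i<j-1$. The leading site is then $j-1$, with signs $(-,+)$. Hence $\rho(\mathsf C)F\rho(\mathsf C)^{-1}\le E_1$, which gives $\|Fv\|\le\|E_1v\|+\delta(\mathsf C)$.

Since $\|(1-z_1)v\|=\delta(\tilde Z_1)$, we conclude that

$$
\sqrt2\,\big(\|E_1v\|-C\delta_0\big)\le\|(E_2+E_3)v\|\le\|E_1v\|+C\delta_0 .
$$

So $\|E_1v\|\le C\delta_0$, and (B1) gives the same bound for $E_2$ and $E_3$. The group fixes $(1-E_1-E_2-E_3)v$, and is therefore cheap. $\square$

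### Step 2: Mirrored unitaries

For $j\le n$, let $G_j=\mathrm{CZ}_{j,\bar j}$ if $N$ is even, and $G_j=\mathrm{CZ}_{j,*}\mathrm{CZ}_{*,\bar j}$ if $N$ is odd.

**Lemma 4.** *The following are cheap: all mirrored unitaries $\tilde g$, the gates $G_j$, the gate $\mathrm{SWAP}_{n,\bar n}$, and, for odd $N$, the Clifford gates on the central site.*

*Proof.* For $S\subseteq\{1,\dots,n\}$, let $\tilde Z_S=\prod_{j\in S}\tilde Z_j$, and define $\tilde X_S$ likewise. By Lemma 3, the echo

$$
\tilde Z_SU_X\tilde Z_SU_X^{-1}=\prod_{j\in S}e^{i\pi(X_j+X_{\bar j})/8}
$$

is cheap. So is the echo with $X$ and $Z$ exchanged. Any mirrored layer of the five gates in Fact 1 is a product of four such echoes or their inverses. The $n$-fold product of the measure in Fact 1 has gap at least $\gamma_0$ on $\mathrm{SU}(2)^n$, because irreducible representations of this group are tensor products. By Lemma 1, all mirrored single-qubit layers are cheap.

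Let $E$ be any set of bonds among sites $1,\dots,n$. Choose $S\subseteq\{1,\dots,n-1\}$ so that the bonds with exactly one endpoint in $S$ are those in $E$. Then $\tilde X_SU_{ZZ}^2\tilde X_SU_{ZZ}^{-2}$ is the mirrored version of $\prod_{(j,j+1)\in E}e^{i\pi Z_jZ_{j+1}/4}$. Each factor equals a CNOT up to single-qubit gates. By Fact 3, all mirrored two-qubit layers are cheap. Lemma 2, applied to $g\mapsto\tilde g$, shows that all mirrored unitaries are cheap.

For odd $N$, removing the mirrored part of a uniform Clifford layer leaves a Clifford gate on the central site. For either parity, removing the mirrored part of $\mathsf C$ leaves $G_n$, up to single-qubit gates already known to be cheap. Conjugation by mirrored permutations gives every $G_j$.

For even $N$, the swap is proportional to $e^{i\pi(XX+YY+ZZ)/4}$. It is thus a product of three copies of $G_n$ and mirrored single-qubit gates. For odd $N$, conjugate $G_n$ by Hadamard gates on $n,\bar n$, or on $*$. On the bits at sites $(n,*,\bar n)$, the resulting gates act modulo 2 as

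$$
f_1(x,y,z)=(x+y,\,y,\,z+y),\qquad f_2(x,y,z)=(x,\,x+y+z,\,z).
$$

They satisfy $(f_2f_1)^2(x,y,z)=(z,y,x)$. $\square$

### Step 3: A pair of qubits that marks left from right

Write $\mathcal H=\mathbb C^4\otimes\mathcal H'$, where $\mathbb C^4$ holds sites $n,\bar n$. Regard the other $N-2$ sites as a shorter chain with reflection $R'$. Define a homomorphism on $\mathrm{SU}(\mathcal H')$ by

$$
\iota(W)=|10\rangle\langle10|\otimes W+|01\rangle\langle01|\otimes R'WR'+\big(|00\rangle\langle00|+|11\rangle\langle11|\big)\otimes I .
$$

**Lemma 5.** *The group $\iota(\mathrm{SU}(\mathcal H'))$ is cheap.*

*Proof.* Let $g,h$ be special unitaries on sites $1,\dots,n-1$. Let $a$ be the mirrored version of "apply $g$ if site $n$ is 1". Let $b$ be the mirrored version of "apply $h$ if site $n$ is 0", conjugated by $\mathrm{SWAP}_{n,\bar n}$. Both are cheap.

When sites $n,\bar n$ hold bits $x,y$, the gate $a$ applies $g^x$ on the left and the mirror image of $g^y$ on the right. The gate $b$ applies $h^{1-y}$ on the left and the mirror image of $h^{1-x}$ on the right. Hence $[a,b]=\iota([g,h])$. By Fact 3, $\iota(W)$ is cheap for every special unitary $W$ on the left part. Conjugation by the swap gives the same for the right part.

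It remains to treat the one or two middle bonds of the shorter chain. If $Q$ acts on $\mathcal H'$ and commutes with $R'$, then $Q\iota(W)Q^\dagger=\iota(QWQ^\dagger)$. Take $j=n-1$, $Q=G_j$ and $W=e^{itX_j}$. This shows that $\iota(e^{itX_jZ_l})$ is cheap, where $l\in\{\bar j,*\}$ is the right neighbor of $j$ in the shorter chain.

Conjugating by single-qubit Clifford gates on $j$ and $l$ gives every two-body Pauli rotation on this bond. If $l=*$, we also need the rotations on $*$ alone. They arise by conjugating $e^{itX_jP_*}$ with $e^{i\pi X_jP'_*/4}$, for distinct Pauli matrices $P,P'$. By Fact 3, the image under $\iota$ of $\mathrm{SU}(4)$ on this bond is cheap. The swap gives the mirrored bond.

Every layer of the shorter chain is a product of a left part, a right part and at most one middle gate. Lemma 2 completes the proof. $\square$

### Step 4: Merging two subspaces

**Proposition 1.** *Let $\mathcal K=\mathcal K_1\oplus\mathcal K_2\subseteq\mathcal H$ be an orthogonal sum whose dimensions $d_1,d_2$ are positive, even and unequal. Let $\Pi_1,\Pi_2$ be the two projections, and put $J=\Pi_1-\Pi_2$. Let $Q$ be a unitary that preserves $\mathcal K$, and suppose that*

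$$
\beta:=\min_{a_1,a_2\in\mathbb R}\frac{1}{d_1+d_2}\operatorname{Tr}_{\mathcal K}\big(Q^\dagger JQ-a_1\Pi_1-a_2\Pi_2\big)^2>0 .
$$

*Then $\delta(\mathrm{SU}(\mathcal K))\le C\beta^{-1/2}\eta$, where $\eta=\delta(\mathrm{SU}(\mathcal K_1))+\delta(\mathrm{SU}(\mathcal K_2))+\delta(Q)$.*

*Proof.* Assume $d_1>d_2$. In this proof $\operatorname{tr}$ is the normalized trace on $\mathcal K$, and unitaries on $\mathcal K$ are extended by the identity.

*Choice of an involution.* Let $\Sigma=\Sigma_1\oplus\Sigma_2$, where the $\Sigma_i$ are independent Haar-random traceless Hermitian involutions on $\mathcal K_i$. The map $A\mapsto\mathbb E\,\Sigma A\Sigma$ fixes $\Pi_1$ and $\Pi_2$. It annihilates off-diagonal blocks, since $\mathbb E\Sigma_i=0$. By Schur's lemma it is a scalar on the traceless operators on $\mathcal K_i$. This scalar is $-1/(d_i^2-1)$, because the map $A\mapsto\Sigma_iA\Sigma_i$ has trace $|\operatorname{Tr}\Sigma_i|^2=0$.

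For $S=Q^\dagger JQ$ it follows that $\mathbb E\operatorname{tr}(S\Sigma S\Sigma)\le1-\beta$. Fix a $\Sigma$ for which the trace is at most $1-\beta$, and put $W=Q\Sigma Q^\dagger$. Then

$$
\operatorname{tr}(JWJW)\le1-\beta. \tag{B2}
$$

Since $e^{i\pi\Sigma/4}\in\mathrm{SU}(\mathcal K_1)\times\mathrm{SU}(\mathcal K_2)$, the unitary $b=e^{i\pi W/4}$ has cost at most $2\eta$.

*Reduction to planes.* By Jordan's lemma, $\mathcal K$ splits into orthogonal lines and planes invariant under $J$ and $W$. On plane $i$ we may take $J=\sigma^z$ and $W=\cos\phi_i\,\sigma^z+\sin\phi_i\,\sigma^x$. Pair each line in $\mathcal K_2$ with a line in $\mathcal K_1$, and set $\phi_i=0$ on these new planes, where $b$ is diagonal. There are now exactly $d_2$ planes, and at least one unpaired line, which lies in $\mathcal K_1$. Inequality (B2) reads $4\sum_i\sin^2\phi_i\ge\beta(d_1+d_2)$.

On the Bloch sphere of plane $i$, the unitary $b$ moves the $z$ axis by an angle $\psi_i\in[0,\pi/2]$ with $\cos\psi_i=\cos^2\phi_i$. Hence $\psi_i^2\ge2\sin^2\phi_i$, and

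$$
\frac1{d_2}\sum_i\psi_i^2\ge\beta. \tag{B3}
$$

Call an operator *block diagonal* if it preserves each plane and each unpaired line. We will use the following observation.

> Conjugating a block-diagonal unitary by any $h\in\mathrm U(\mathcal K_1)\times\mathrm U(\mathcal K_2)$ raises its cost by at most $2\eta$.

To see this, multiply $h$ on the right by a scalar on the first plane, so that its determinant on $\mathcal K_2$ becomes 1. Then use a scalar on an unpaired line to do the same on $\mathcal K_1$. Neither factor changes the conjugation.

*Independent rotations of the planes.* Since $d_2$ is even, $\delta(J)\le\eta$. Conjugate $J$ by $b$, and then by arbitrary $z$ rotations in the planes. In plane $i$, its axis can now be any point on the circle of radius $\psi_i$ about the $z$ axis. Conjugation by $b^{-1}$ maps this circle to one of the same radius through the $z$ axis. On the new circle the polar angle takes every value in $[0,2\psi_i]$. A last conjugation by $z$ rotations sets the azimuths.

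Thus, whenever $|\chi_i|\le\psi_i$ for all $i$, the operator

$$
J_\chi=\bigoplus_i(\cos\chi_i\,\sigma^z+\sin\chi_i\,\sigma^x)\oplus I
$$

has cost at most $C\eta$. So does $a(\chi)=JJ_\chi=\bigoplus_ie^{i\chi_i\sigma^y}\oplus I$. By the observation, we may also permute the coordinates of $\chi$.

Choose the $\chi_i$ independently and uniformly in $[-\psi_i,\psi_i]$, and then permute them uniformly at random. Consider a nontrivial character of the torus $(\mathbb R/2\pi\mathbb Z)^{d_2}$, and let $m\ne0$ be one of its integer coordinates. The mean of the character has modulus at most

$$
\frac1{d_2}\sum_i\Big|\frac{\sin m\psi_i}{m\psi_i}\Big|\le\frac1{d_2}\sum_i\frac{\sin\psi_i}{\psi_i}\le1-\frac\beta7 .
$$

Here we used (B3) and $\sin\psi/\psi\le1-\psi^2/7$ on $[0,\pi/2]$. By Lemma 1, $\delta(a(\chi))\le C\beta^{-1/2}\eta$ for *every* $\chi$ in the torus.

*Conclusion.* By the cosine–sine decomposition, each $U\in\mathrm{SU}(\mathcal K)$ can be written as

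$$
U=h\,a(\chi)\,h'=\big(h\,a(\chi)\,h^{-1}\big)(hh'),\qquad h,h'\in\mathrm U(\mathcal K_1)\times\mathrm U(\mathcal K_2).
$$

The observation bounds the cost of the first factor. The second factor has determinant 1. It is therefore an element of $\mathrm{SU}(\mathcal K_1)\times\mathrm{SU}(\mathcal K_2)$ times a $z$ rotation of the first plane. That rotation is a product of three rotations about $x$ and $y$, and an $x$ rotation is a diagonal conjugate of a $y$ rotation. Both factors have cost at most $C\beta^{-1/2}\eta$. $\square$

### Step 5: The two parity sectors

**Proposition 2.** *The groups $\mathrm{SU}(\mathcal H_+)$ and $\mathrm{SU}(\mathcal H_-)$ are cheap.*

*Proof.* Let $\mathcal H'_\pm$ be the eigenspaces of $R'$. Their dimensions $d'_\pm=2^{N-3}\pm2^{\lceil N/2\rceil-2}$ are even, and $d'_+>d'_-\ge d'_+/2$. Let $s\in\mathbb C^4$ be the singlet. Let $t_1\propto|01\rangle+|10\rangle$, $t_2$ and $t_3$ be the other Bell states. Then

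$$
\mathcal H_\pm=(s\otimes\mathcal H'_\mp)\oplus\bigoplus_{a=1}^3(t_a\otimes\mathcal H'_\pm). \tag{B4}
$$

Mirrored rotations of sites $n,\bar n$ fix $s$ and can carry $t_1$ to any $t_a$, up to phases. Conjugating $\iota$ by them gives homomorphisms $\iota_1=\iota,\iota_2,\iota_3$ with cheap images. Each $\iota_a$ acts nontrivially only on $\operatorname{span}(s,t_a)\otimes\mathcal H'$.

If $W$ commutes with $R'$, then $\iota_a(W)$ applies $W$ on both $s\otimes\mathcal H'$ and $t_a\otimes\mathcal H'$. So for $W,W'\in\mathrm{SU}(\mathcal H'_\pm)$, the commutator $[\iota_1(W),\iota_2(W')]$ applies $[W,W']$ on $s\otimes\mathcal H'_\pm$ and the identity elsewhere. By Fact 3, $\mathrm{SU}(s\otimes\mathcal H'_\pm)$ is cheap. Removing this part from $\iota_a(W)$ shows that $\mathrm{SU}(t_a\otimes\mathcal H'_\pm)$ is cheap too. This covers every summand in (B4).

To connect the summands, consider the isometry

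$$
\xi\mapsto\big(|10\rangle\otimes\xi\pm|01\rangle\otimes R'\xi\big)/\sqrt2 .
$$

It maps $\mathcal H'_\pm$ onto $t_1\otimes\mathcal H'_\pm$ and $\mathcal H'_\mp$ onto $s\otimes\mathcal H'_\mp$, and it intertwines every $W$ with $\iota_1(W)$. Put $q=d'_-/2$. Let $W_0\in\mathrm{SU}(\mathcal H')$ exchange $q$ basis vectors of $\mathcal H'_+$ with $q$ basis vectors of $\mathcal H'_-$, up to signs, and fix the others. Then, up to phases, $\iota_a(W_0)$ exchanges $q$ basis vectors of $t_a\otimes\mathcal H'_\pm$ with $q$ basis vectors of $s\otimes\mathcal H'_\mp$. It fixes the rest of $\mathcal H_\pm$.

Start from $s\otimes\mathcal H'_\mp$, and adjoin $t_a\otimes\mathcal H'_\pm$ for $a=1,2,3$ in turn, using Proposition 1 with $Q=\iota_a(W_0)$. At each stage the two dimensions are even and unequal. On the new summand, $Q^\dagger JQ$ is diagonal and takes each sign at least $q$ times. Hence $\beta\ge2q/(4d'_+)\ge1/8$. Three applications for each sector prove the claim. $\square$

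### Step 6: Breaking the symmetry

*Proof of Theorem 1(a).* The dimensions of $\mathcal H_\pm$ are even and unequal. Apply Proposition 1 with $\mathcal K_1=\mathcal H_+$, $\mathcal K_2=\mathcal H_-$ and $Q=B$. Since $B^\dagger RB=r+\sqrt{1-r^2}\,B^\dagger R^\circ B$, we have

$$
\beta=(1-r^2)\alpha(B)\ge\alpha(B)/2.
$$

By Proposition 2, $\eta\le C\delta_0+\delta(B)$. $\square$

*Proof of Theorem 1(b).* The operator $M=\mathbb E_{\mu_B}\rho$ is Hermitian. It satisfies $M\ge-7/9$, because $\mu_B$ gives weight $1/9$ to the identity. For a unit vector $v$ orthogonal to the invariant vectors, part (a) and (A1) give

$$
\langle v,(1-M)v\rangle=\tfrac12\,\mathbb E_{\mu_B}\delta(g)^2\ge c\,\alpha(B).
$$

This proves the lower bound.

For the upper bound, let $U$ act by conjugation with $U\otimes U$ on operators on $\mathcal H\otimes\mathcal H$, with the normalized Hilbert–Schmidt inner product. The uniform pulses fix the unit vector $v_0=R^\circ\otimes R^\circ$. Hence $\langle v_0,(1-M)v_0\rangle=2\alpha(B)/9$. The invariant vectors are spanned by the identity and the swap, and the projection of $v_0$ onto them has squared norm $1/(d^2-1)$. Removing this projection gives $\operatorname{gap}(\mu_B)\le\alpha(B)/4$. $\square$

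**Remark (Random durations).** Suppose instead that each step picks one of $H_X,H_Z,H_{ZZ},H_{\rm break}$ uniformly, and applies it for a uniformly random time in $[0,1]$. Then the gap is comparable to $\max_{0\le t\le1}\alpha(e^{-itH_{\rm break}})$.

Indeed, for a unit vector $v$ and independent steps $g,g'$, we have $1-\|Mv\|^2=\frac12\mathbb E\,\delta(g^{-1}g')^2$. This is at least $c\int_0^{3/4}\delta(e^{-itH})^2dt$ for each of the four fields $H$. For $0\le s\le1/2$, average the inequality

$$
\delta(e^{-isH})\le\delta(e^{-i(s+t)H})+\delta(e^{-itH})
$$

over $t\in[0,1/4]$. After doubling $s$, we get $\delta(e^{-isH})^2\le C(1-\|Mv\|^2)$ for all $s\in[0,1]$. Theorem 1(a) gives the lower bound, and $v_0$ again gives the upper bound.

## Appendix C: Design and compilation efficiency

*Proof of Corollary 1(a).* The upper bound follows from Theorem 1(b) and Fact 4. For the lower bound, let $k\le2^{N/2}$. Any $\varepsilon$-approximate $k$-design satisfies

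$$
\mathbb E\,|\langle0^N|U|0^N\rangle|^{2k}\le2\binom{d+k-1}{k}^{-1}\le2(k/d)^k\le2^{1-Nk/2}. \tag{C1}
$$

The sequence of $T$ identity pulses alone contributes $9^{-T}$ to the left side. Hence $T\ge cNk$. $\square$

*Proof of Corollary 1(b).* We follow Harrow, Recht and Chuang [24]. The $\varepsilon$-covering number of $\mathrm U(d)$ in operator norm lies between $(c/\varepsilon)^{d^2}$ and $(C/\varepsilon)^{d^2}$ [25]. So in the projective unitary group, a ball $\mathcal B_U$ of radius $\varepsilon/2$ about $U$ has Haar measure $m\ge(c\varepsilon)^{d^2}$.

Let $W$ be a product of $T$ random pulses, and let $x$ be independent and Haar distributed. By the Peter–Weyl theorem, the gap also applies on $L^2$. Therefore

$$
\Pr[x\in\mathcal B_I,\ Wx\in\mathcal B_U]\ge m^2-(1-\operatorname{gap}(\mu_B))^T\,m .
$$

This is positive once $T\ge C\alpha(B)^{-1}d^2\log(1/\varepsilon)$. Some product $W$ is then within $\varepsilon$ of $U$.

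Conversely, suppose that the words of length at most $T$ approximate every unitary up to a phase. Multiplying them by $O(1/\varepsilon)$ phases gives a $2\varepsilon$-net of $\mathrm U(d)$. So $C\,9^T/\varepsilon\ge(c/\varepsilon)^{d^2}$, which is the claimed lower bound. $\square$

## Appendix D: Designs and anti-concentration in the Rydberg chain

Choose units with $\tau=1$, so that $0<V\le1$. Constants may now depend on $V,\Omega_{\max},\Delta_{\max}$, and on an integer $p$ when indicated. They never depend on $N$ or $k$.

### 1. Locality estimates

We use a norm of the type in Ref. [26]. For a traceless operator with Pauli expansion $K=\sum_PK_PP$, put

$$
|K|_\kappa=\max_j\sum_{P:\ j\in\operatorname{supp}P}|K_P|\,e^{\kappa|P|},
$$

where $|P|$ is the weight of $P$. Note that $\|K\|\le N|K|_0$.

**Lemma 6 (Errors are linear in $N$).** *Let*

$$
W(z)=\mathcal T\exp\Big(-i\int_0^1\big(K_0(t)+zK_1(t)\big)dt\Big),
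$$

*where $K_0,K_1$ are piecewise continuous, traceless and Hermitian. Suppose that $\int_0^1|K_0|_1\le1/25$ and $\int_0^1|K_1|_1\le b$. If $W(z)=I+O(z^p)$ as $z\to0$, with $p\ge1$, then $\|W(z)-I\|\le N(25b|z|)^p$ for all real $z$.*

*Proof.* Pauli strings with disjoint supports commute. Summing over overlapping pairs and using $xe^{-sx}\le1/(es)$ gives

$$
|KK'-K'K|_{\kappa'}\le\frac{2}{\kappa-\kappa'}\,|K|_\kappa|K'|_\kappa,\qquad0\le\kappa'<\kappa .
$$

Lower $\kappa$ from 1 to 0 in $m$ equal steps. An $m$-fold nested commutator then has $|\cdot|_0$ norm at most $(2m)^m$ times the product of the $|\cdot|_1$ norms of its entries.

Let $W_t(z)$ be the evolution up to time $t$. For complex $z$ with $|z|\le1/(25b)$, the Dyson series gives

$$
|W_t^{-1}K_1(t)W_t|_0\le|K_1(t)|_1\sum_{m\ge0}\frac{(2m)^m}{m!}\Big(\frac2{25}\Big)^m\le2|K_1(t)|_1 .
$$

So the holomorphic function $W^{-1}\partial_zW=-i\int_0^1W_t^{-1}K_1(t)W_t\,dt$ has norm at most $2Nb$ on this disc. It vanishes to order $p-1$ at the origin. By the Schwarz lemma, its norm is at most $2Nb(25b|z|)^{p-1}$. Integrating along the real axis, where $W$ is unitary, proves the claim inside the disc. Outside it, use $\|W-I\|\le2\le N$. $\square$

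Let $H_0=H(0)$, and put $X_s=\sum_{j\in s}X_j$ and $Z_s=\sum_{j\in s}Z_j$. With $\sigma^+=|1\rangle\langle0|$,

$$
X_s(t):=e^{itH_0}X_se^{-itH_0}=\sum_{j\in s}\big(\sigma_j^+e^{it\omega_j}+\text{h.c.}\big),\qquad\omega_j=\sum_{i\ne j}\frac{V\hat n_i}{|i-j|^6}.
$$

We claim that

$$
|X_s(t)|_1\le C\exp(C|t|^{1/6}). \tag{D1}
$$

The operator $e^{it\omega_j}$ is a product over $i\ne j$ of factors $a_i+b_iZ_i$, with $|a_i|\le1$ and $|b_i|\le\min(1,|t|/|i-j|^6)$. Put $S=2\sum_{l\ge1}\min(1,|t|/l^6)\le C|t|^{1/6}$. At a fixed site $i$, the term $j=i$ contributes at most $2e\cdot e^{eS}$ to the norm. The terms $j\ne i$ together contribute at most $2e\cdot eS\,e^{eS}$. This proves (D1).

Drop the multiples of the identity from the control terms in (2), since they only change a global phase. For $m\in\mathbb Z$, define

$$
\Gamma_m(u)=U(0)^{-m-1}U(u)U(0)^m=\mathcal T\exp\Big(-\frac i2\int_m^{m+1}\sum_s\big(\Omega_sX_s(t)+\Delta_sZ_s\big)dt\Big).
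$$

A word in these unitaries and their inverses, with parameters affine in $z$, has the form considered in Lemma 6. One concatenates the time intervals and rescales time.

### 2. The upper bound

Fix an integer $p\ge4$. Let $L$ be an integer larger than a constant depending on $p$. Put $\rho=\rho_k$ and $M=\mathbb E\,\rho(U(u))$. We will use $\|\rho(U)-\rho(U')\|\le2k\|U-U'\|$.

Let $v$ be a unit vector orthogonal to the invariant vectors, and define $\eta\geq0$ by

$$
\|M^{2L+1}v\|^2=1-\eta^2 .
$$

Our aim is a lower bound on $\eta$. For $-L\le m\le L+1$, put $v_m=M^{m+L}v$. For $|m|\le L$, define $e_m(u)=\|\rho(U(u))v_m-v_{m+1}\|$. Then

$$
\mathbb E\,e_m(u)^2=\|v_m\|^2-\|v_{m+1}\|^2\le\eta^2. \tag{D2}
$$

**Lemma 7 (From most pulses to all weak pulses).** *There is $a_p>0$ such that, for all $u\in[0,a_p]^4$ and $|m|\le L$,*

$$
e_m(u)\le\eta_1:=C_p\big(L^2\eta+NkL^{-p}\big).
$$

*Proof.* For $\xi\in[0,1]^4$, put $u_i=u+iz\xi$ for $i=0,\dots,p$. Define finite differences by

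$$
g^{(0)}_i=\Gamma_0(u_i),\qquad g_i^{(q+1)}=\big(g_i^{(q)}\big)^{-1}g_{i+1}^{(q)} .
$$

We first check that $g_0^{(p)}=I+O(z^p)$. We have $g_i^{(q)}=f_q(iz,z)$ for the entire functions

$$
f_0(x,z)=\Gamma_0(u+x\xi),\qquad f_{q+1}(x,z)=f_q(x,z)^{-1}f_q(x+z,z).
$$

If $z^q$ divides $f_q-I$, then $z^{q+1}$ divides $f_q(x+z,z)-f_q(x,z)$, and hence $f_{q+1}-I$. The claim follows by induction.

The word $g_0^{(p)}$ has $2^p$ letters. For small enough $a_p$, (D1) shows that Lemma 6 applies with $b\le C_p$. Taking $z=1/L$ gives $\|g_0^{(p)}-I\|\le C_pNL^{-p}$.

Measure costs at the vector $v_m$. Since $g_i^{(1)}=U(u_i)^{-1}U(u_{i+1})$, we have

$$
\delta(g_i^{(1)})\le e_m(u_i)+e_m(u_{i+1}),\qquad e_m(u)\le e_m(u_1)+\delta(g_0^{(1)}).
$$

Now apply $g_0^{(q)}=g_1^{(q)}(g_0^{(q+1)})^{-1}$ for $q=1,\dots,p-1$. Each $g_1^{(q)}$ is a word in the $g_i^{(1)}$ with $i\ge1$. We obtain

$$
e_m(u)\le C_p\sum_{i=1}^pe_m(u_i)+C_pNkL^{-p}.
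$$

Finally, average over uniform $\xi$. For $i\ge1$, the point $u_i$ lies in the sampling box and has Lebesgue density at most $L^4$. By (D2) and the Cauchy–Schwarz inequality, $\mathbb E_\xi\,e_m(u_i)\le CL^2\eta$. $\square$

From now on, measure costs at the vector $v_0$. Lemma 7 with $u=0$ gives $\|\rho(U(0))^mv_0-v_m\|\le|m|\eta_1$. Therefore

$$
\delta(\Gamma_m(u))\le(2L+2)\eta_1\qquad\text{for }|m|\le L,\ u\in[0,a_p]^4. \tag{D3}
$$

Let $\nu_j$ be the sum of $\hat n_i$ over the nearest neighbors $i$ of site $j$.

**Lemma 8 (Removing the tails).** *Let $K$ be one of $Z_{\rm o}$, $Z_{\rm e}$, $X_{\rm o}$, $X_{\rm e}$ or $\sum_{j\in\rm o}X_j\nu_j$. For $|t|\le2\pi$,*

$$
\delta(e^{-itK})\le\eta_2:=C_p\big(L^5\eta+NkL^{3-p}\big).
$$

*Proof.* We may assume $t\ge0$. If $\Delta_s$ is the only nonzero parameter, then $\Gamma_0(u)=e^{-i\Delta_sZ_s/2}$. So (D3) settles the case $K=Z_s$.

*The filter.* We have $V\nu_j\le\omega_j\le V(\nu_j+0.04)$, because $2\sum_{l\ge2}l^{-6}<0.04$. Each of the other three operators is therefore of the form

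$$
K=\sum_{j\in s}X_j\,w(\omega_j),
$$

where $w$ is constant on each interval $[V\nu,V(\nu+0.04)]$ for $\nu=0,1,2$. We choose $w$ real, even and compactly supported in $(-3,3)$. We also choose it in the Gevrey class of order two, which means $\|w^{(l)}\|_\infty\le C^{l+1}(l!)^2$. The usual bump functions built from $e^{-1/x}$ have this property.

The function $g(x)=\frac12\int_0^1e^{itx}dt$ is analytic and has no zero on $[-\pi,\pi]$. So $w/g$ extends to a $2\pi$-periodic function in the same Gevrey class. Repeated integration by parts gives

$$
w(x)/g(x)=\sum_{m\in\mathbb Z}c_me^{imx},\qquad|c_m|\le Ce^{-c\sqrt{|m|}} .
$$

The $c_m$ are real, because $g(-x)=\overline{g(x)}$. Substituting $x=\omega_j$ gives the exact identity

$$
K=\sum_{m\in\mathbb Z}\frac{c_m}{2}\int_m^{m+1}X_s(t)\,dt .
$$

Let $K_L$ be the part of this sum with $|m|\le L$. Then $\|K-K_L\|\le C_pNL^{-p}$. Moreover, by (D1),

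$$
\sum_{m\in\mathbb Z}|c_m|\int_m^{m+1}|X_s(t)|_1\,dt\le C. \tag{D4}
$$

*Raising the order.* Let $\mathbf e_s$ be the coordinate vector of $\Omega_s$. Taking the factors in any fixed order, define

$$
F_1(z)=\prod_{|m|\le L}\Gamma_m\big(|c_m|z\,\mathbf e_s\big)^{\operatorname{sgn}c_m}=\exp\big(-izK_L+O(z^2)\big).
$$

For $q\ge2$, define

$$
F_q(z)=F_{q-1}(az)^{2^q}\,F_{q-1}(2az)^{-1},\qquad a=(2^q-2)^{-1}.
$$

Suppose that $\log F_{q-1}(z)=-izK_L+z^qE+O(z^{q+1})$. In $\log F_q(z)$, the linear terms add up to $-izK_L$ and the two contributions of $E$ cancel. The commutator terms are $O(z^{q+1})$, because the linear terms commute. By induction,

$$
e^{izK_L}F_p(z)=I+O(z^{p+1}).
$$

By (D4), Lemma 6 applies to this word with $K_0=0$ and $b\le C_p$, uniformly in $L$. Taking $z=t/L$ and using the bound on $K-K_L$, we get

$$
\|F_p(t/L)^L-e^{-itK}\|\le C_pNL^{-p}.
$$

The word $F_p(t/L)^L$ has at most $C_pL^2$ letters $\Gamma_m(u)^{\pm1}$. For large $L$, all of its parameters lie in $[0,a_p]^4$. By (D3), its cost is at most $C_pL^3\eta_1$, which proves the lemma. $\square$

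*Proof of the upper bound in Theorem 2.* By Lemma 8 and Euler angles, every uniform rotation of either species has cost at most $C\eta_2$. This includes $U_X$, $U_Z$ and $B=e^{-i\pi X_{\rm o}/16}$.

Conjugating $\sum_{j\in\rm o}X_j\nu_j$ by Hadamard gates on the odd sites gives

$$
D=\sum_{j\in\rm o}Z_j\nu_j=\tfrac12\sum_{j\in\rm o}\deg(j)Z_j-\tfrac12H_{ZZ},
$$

where $\deg(j)$ is the number of neighbors of $j$. Flipping all even sites turns $D$ into $D+H_{ZZ}$. These two operators commute, so $U_{ZZ}$ also has cost at most $C\eta_2$.

Since $N$ is even, reflection exchanges the two species, and (1) gives $\alpha(B)>0.07$. The vector $v_0$ is orthogonal to the invariant vectors. So Theorem 1(a) and (A1) give

$$
\sqrt{1-\eta^2}\le\|v_0\|\le C_p\big(L^5\eta+NkL^{3-p}\big).
$$

Choose $L=\lceil C'_p(Nk)^{1/(p-3)}\rceil$, with $C'_p$ large enough that $C_pNkL^{3-p}\le1/4$. Then $\eta\ge c_pL^{-5}$. As $v$ was arbitrary,

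$$
\|M^T-\mathbb E_{\rm Haar}\rho_k\|\le\exp\Big(-c_pL^{-10}\Big\lfloor\frac T{2L+1}\Big\rfloor\Big).
$$

By Fact 4, $T\ge C_pL^{11}(Nk+\log(1/\varepsilon))$ pulses suffice. It remains to take $p$ with $11/(p-3)\le\theta$. $\square$

### 3. The lower bound and the collision probability

Consider the event that all $2T$ Rabi amplitudes in a sequence are at most $1/(2NTk)$. Its probability is at least $(CNTk)^{-2T}$. On this event, the total unitary is within $1/(4k)$ of the diagonal unitary obtained by setting those amplitudes to zero. Since $(1-\frac1{4k})^{2k}\ge\frac12$,

$$
\mathbb E\,|\langle0^N|U|0^N\rangle|^{2k}\ge\tfrac12\,(CNTk)^{-2T}. \tag{D5}
$$

Comparing (D5) with (C1) gives $T\log(CNTk)\ge cNk$, and hence $T\ge cNk/\log(Nk)$. This completes the proof of Theorem 2. $\square$

*Proof of Corollary 2.* Equation (D5) with $k=2$ gives $\mathcal Z\ge\frac12(CNT)^{-2T}$. This proves the lower bound on $T^*$ and the estimate for $T=O(\log N)$. For the upper bound, a $0.05$-approximate 2-design reproduces each term of $\mathcal Z_{\rm Haar}$ to relative error $0.05$. Theorem 2 provides such a design after $C_\theta N^{1+\theta}$ pulses. $\square$
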